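# A sharp degrees-of-freedom threshold for two-stage generalized least squares in the growth curve model with covariance components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the growth curve model $Y=X\Theta Z'+\mathcal E$ with $n$ subjects, $p$ time points and $\operatorname{rank}X=m$. Suppose that the rows of $\mathcal E$ are independent, that their common covariance $\Sigma$ lies in a known linear space of dimension $k\ge2$, and that their standardized one-dimensional projections have uniformly bounded densities. If $n-m\ge k-1$, we construct a two-stage generalized least-squares estimator whose error for each $c'\Theta d$ is, in probability, within a constant factor of the Gauss–Markov standard error for known $\Sigma$. The factor depends only on the confidence level, the density bound and $n/(n-m-k+2)$. It does not depend on $p$, on the space or on the conditioning of $\Sigma$. If $n-m\le k-2$, there is a space for which no estimator has this property, even under normality. When $n/(n-m)$ is bounded, the worst-case factor stays bounded if and only if $(k-2)/(n-m)$ stays below a constant less than one. Under bounded kurtosis and vanishing leverages, $k/n\to0$ gives asymptotic normality with the Gauss–Markov covariance. The main tool is a covering theorem for the cone of covariance matrices.

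## 1. Introduction

We study the growth curve model
$$Y=X\Theta Z'+\mathcal E. \tag{1}$$
Here $Y$ is $n\times p$, the known matrices $X$ ($n\times m$, $n>m\ge1$) and $Z$ ($p\times q$) have full column rank, and $\Theta$ is unknown. Let $\mathcal L$ be a known $k$-dimensional space of symmetric $p\times p$ matrices, and let $\mathcal C\ne\emptyset$ be the cone of its positive definite members. We take $k\ge2$, since the optimal weights are known when $k=1$. The rows $\varepsilon_1',\dots,\varepsilon_n'$ of $\mathcal E$ satisfy two conditions.

**(A)** They are independent, with mean zero and a common unknown covariance $\Sigma\in\mathcal C$.

**(B)** For all $i$ and all $v\ne0$, the variable $v'\varepsilon_i/(v'\Sigma v)^{1/2}$ has a density bounded by a constant $b\ge1$.

Condition (B) is a quantitative form of continuity. It holds with $b$ independent of $p$ for normal and, more generally, log-concave errors, and for multivariate $t$ errors with any fixed number of degrees of freedom above two. It requires no independence within a row.

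The model goes back to Potthoff and Roy [14], and Rao [15] found the cost of estimating an unstructured $\Sigma$ under normality. Hu and Yan [8] removed normality: for fixed $p$, the two-stage generalized least-squares estimator is consistent and has the same limit law as the best linear unbiased estimator. Their first stage inverts the residual covariance matrix, so it needs $n-m\ge p$.

The usual remedy for long profiles is a linear structure $\mathcal L$; see Rao [16] and Anderson [2]. Žežula [21], Jiang [9] and Lopuhaä [12] gave asymptotic theory for such structures. Zwiernik, Uhler and Richards [22] showed that the normal likelihood is well behaved once $n$ is about $14p$. Ekvall and Bottai [6] studied uniform inference on covariance parameters in mixed models, and Ostrovskii and Rudi [13] bounded the relative error for an unstructured covariance under heavy tails. To our knowledge, it has not been determined how many subjects are needed for $k$ unknown covariance components to cost only a constant factor, whatever the structure and the number of time points.

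We answer this question under (A) and (B). Write $\nu=n-m$.

* If $\nu\ge k-1$, the Gauss–Markov precision is attainable up to a factor that is uniform over $p$, $Z$, $\mathcal L$, $\Sigma$ and the error laws (Theorem 4.2). If $\nu\le k-2$, this fails for some $\mathcal L$ (Theorem 6.1).
* If $k$ and $n$ vary with $n/\nu$ bounded, the worst-case factor stays bounded exactly when $\sup(k-2)/\nu<1$ (Corollary 6.2).
* If $k/n\to0$, the kurtosis is bounded and the leverages tend to zero, the factor tends to one. The limit theorem of [8] then holds, for a different first stage, with no restriction on $p$ (Theorem 5.1).

The difficulty is that $\mathcal C$ is not compact, even up to scale, and that $p$ may far exceed $n$. Tholozan [19] and Vernicos and Walsh [20] proved that the Hilbert geometry of a $k$-dimensional cone has volume entropy at most $k-2$. We need a one-sided counterpart of that bound, with constants only exponential in $k$. We derive it from Plancherel's theorem.

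Section 2 contains notation and two lemmas, and Section 3 proves the covering theorem. The estimator is constructed and analysed in Section 4. Asymptotic normality is treated in Section 5 and the lower bounds in Section 6.

## 2. Preliminaries

The letter $K$ denotes an absolute constant, at least one, which may change from line to line. The Loewner order is written $\preceq$, and $P_X$ is the orthogonal projection onto the column space $\mathcal X$ of $X$. The rows of $X$ and $Y$ are $x_i'$ and $y_i'$. For symmetric $A$ and positive definite $B$, put
$$M(A/B)=\max_{v'Bv=1}v'Av,\qquad \|A\|_B=\max_{v'Bv=1}|v'Av|,\qquad |v|_B^2=v'Bv.$$

For positive definite $A$, let $G(A)=A^{-1}Z(Z'A^{-1}Z)^{-1}$. If $\Sigma$ is known, the best linear unbiased estimator is $\hat\Theta_0=(X'X)^{-1}X'YG(\Sigma)$. For non-zero $c\in\mathbb R^m$ and $d\in\mathbb R^q$, the variance of $c'\hat\Theta_0d$ is
$$\sigma^2(c,d)=c'(X'X)^{-1}c\cdot d'(Z'\Sigma^{-1}Z)^{-1}d.$$

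Our two-stage estimators have the form
$$\hat\Theta=(X'X)^{-1}\sum_{i=1}^n x_iy_i'\,G(\hat\Sigma_i), \tag{2}$$
where $\hat\Sigma_i$ is the first-stage estimate used for subject $i$. Put $a_i=c'(X'X)^{-1}x_i$ and $g(A)=G(A)d$. Since $Z'G(A)=I$,
$$c'(\hat\Theta-\Theta)d=\sum_i a_i\,\varepsilon_i'g(\hat\Sigma_i),\qquad \sigma^2(c,d)=|g(\Sigma)|_\Sigma^2\sum_i a_i^2. \tag{3}$$

**Lemma 2.1.** *For positive definite $A$, we have $|g(A)|_\Sigma^2\le M(\Sigma/A)M(A/\Sigma)\,|g(\Sigma)|_\Sigma^2$. If $\|A-\Sigma\|_\Sigma\le\epsilon<1$, then $|g(A)-g(\Sigma)|_\Sigma\le\epsilon(1-\epsilon)^{-1}|g(\Sigma)|_\Sigma$.*

**Proof.** The vector $g(A)$ minimizes $g'Ag$ subject to $Z'g=d$, which gives the first claim. The difference $h=g(A)-g(\Sigma)$ satisfies $Z'h=0$, so $h'Ag(A)=h'\Sigma g(\Sigma)=0$. Hence
$$(1-\epsilon)|h|_\Sigma^2\le h'Ah=-h'(A-\Sigma)g(\Sigma)\le\epsilon|h|_\Sigma|g(\Sigma)|_\Sigma.\qquad\square$$

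To measure spread in a single direction we use a scale statistic of the type introduced by Rousseeuw and Yohai [18]. For $\xi\in\mathbb R^n$, let
$$s(\xi)=\inf\Big\{\tau>0:\ \prod_{i=1}^n\Big(1+\frac{(\xi_i-z_i)^2}{\tau^2}\Big)\le e^{3n}\ \text{ for some }z\in\mathcal X\Big\}.$$
This function is positively homogeneous and invariant under translation by $\mathcal X$. In particular, $s(Yv)=s(\mathcal Ev)$.

**Lemma 2.2.** *Let $\xi$ have independent coordinates with second moment one and densities bounded by $b$. Then, for $T\ge1$ and $\tau>0$,*
$$P(s(\xi)>T)\le5^{-n}T^{-2},\qquad P(s(\xi)\le\tau)\le K^n(b\tau)^\nu.$$

**Proof.** Take $z=0$ and apply Markov's inequality to $\prod_i(1+\xi_i^2/T^2)-1$. This gives
$$P(s(\xi)>T)\le\frac{(1+T^{-2})^n-1}{e^{3n}-1}\le\frac{2^nT^{-2}}{10^n}.$$

If $s(\xi)<\tau$, then $\xi\in\mathcal X+\tau w$ for some $w$ with $\prod(1+w_i^2)\le e^{3n}$. A nearest point $l\in\mathbb Z^n$ to $w$ satisfies $\prod(1+l_i^2)\le(2e^3)^n$. There are at most $K^n$ such points $l$, because $\sum_{j\in\mathbb Z}(1+j^2)^{-1}<\infty$.

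Let $N$ be a $\nu\times n$ matrix whose rows are an orthonormal basis of $\mathcal X^\perp$. Then $N\xi$ lies in one of $K^n$ fixed balls of radius $\tau\sqrt n/2$. Each has volume at most $\tau^\nu e^{\pi n/4}$, since $\int e^{-\pi|x|^2}dx=1$.

By the Cauchy–Binet formula, some $\nu\times\nu$ minor of $N$ has absolute value at least $2^{-n/2}$. Conditioning on the other coordinates of $\xi$ shows that $N\xi$ has density at most $2^{n/2}b^\nu$. This bounds $P(s(\xi)<\tau)$, and the bound is continuous in $\tau$. $\square$

## 3. Covering the covariance cone

Put
$$r=k-2,\qquad \alpha=\frac r2+\frac14 .$$

**Theorem 3.1.** *There is a countable set $\mathcal N\subset\mathcal C$ with the following properties.*

*(i) For each $\Sigma\in\mathcal C$, there are $A\in\mathcal N$ and $a>0$ with $aA\preceq\Sigma\preceq9aA$.*

*(ii) For each $A\in\mathcal N$,*
$$\sum_{B\in\mathcal N}M(A/B)^{-\alpha}\le K^k. \tag{4}$$

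Property (i) concerns only the rays through the points of $\mathcal N$. The substance of the theorem is that one point can be chosen on each of these rays so that (4) holds for all $A$ at once. We first introduce coordinates and prove two lemmas. When $r=0$, the space $\mathbb R^r$ is a point of volume one.

The space $\mathcal L$ contains a non-zero singular matrix $V\succeq0$, namely $M(A/B)B-A$ for non-proportional $A,B\in\mathcal C$. Choose $v_0\ne0$ with $Vv_0=0$, and let
$$\Omega=\{B\in\mathcal C:\ v_0'Bv_0=1\}.$$
This is an open convex subset of an affine space of dimension $r+1$. It meets each ray of $\mathcal C$ once, contains no line, and is stable under adding positive multiples of $V$. Take affine coordinates $(y,w)\in\mathbb R^r\times\mathbb R$ with the $w$-axis along $V$. Then
$$\Omega=\{(y,w):\ y\in O,\ w>\varphi(y)\},$$
where $O$ is open and convex and $\varphi$ is finite and convex on $O$.

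Let $\psi(x)=\sup_{y\in O}\{x'y-\varphi(y)\}$ and $O^*=\{\psi<\infty\}$. For $x\in O^*$ and $B=(y,w)\in\Omega$, define
$$\Delta(x,y)=\varphi(y)+\psi(x)-x'y\ge0,\qquad t_B=w-\varphi(y),\qquad f_B(x)=t_B+\Delta(x,y).$$
Since $\Delta(x,y)=0$ when $x$ is a subgradient of $\varphi$ at $y$, we have $t_B=\min_xf_B(x)$.

The map $B\mapsto f_B(x)=w+\psi(x)-x'y$ is affine and positive on $\Omega$. It therefore extends to a linear functional on $\mathcal L$ that is non-negative on the closure of $\mathcal C$. Consequently,
$$f_A\le M(A/B)f_B,\qquad t_A\le M(A/B)\,t_B,\qquad M(A/B)\ge1\qquad(A,B\in\Omega). \tag{5}$$
By the Fenchel–Moreau theorem, the closure $\overline\Omega$ is the set of points $(y,w)$ at which all these affine functions are non-negative.

Fix $\eta=1/12$ and $\beta=r/2+\eta$, so that $\beta+2\eta=\alpha$, and set
$$F_B=t_B^{\eta}f_B^{-\beta}.$$
Below, $\|F_B\|$ is the norm in $L^2(O^*)$.

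**Lemma 3.2.** *For each $t>0$, the operator $T_t:L^2(O)\to L^2(O^*)$ with kernel $t^\eta(t+\Delta(x,y))^{-\beta}$ has norm at most $K^k/\sqrt{r!}$.*

**Proof.** We use the classical method of bounding a Laplace transform by its values on the imaginary axis. Let $h_1$ on $O^*$ and $h_2$ on $O$ be integrable functions of $L^2$-norm one, and let
$$I(z)=\iint h_1(x)h_2(y)e^{-z\Delta(x,y)}\,dx\,dy.$$
Since $\Delta\ge0$, this function is holomorphic for $\operatorname{Re}z>0$, and bounded and continuous for $\operatorname{Re}z\ge0$.

For $z=\mathrm i\tau$, the kernel is $e^{\mathrm i\tau x'y}$ times a unimodular function of $x$ and a unimodular function of $y$. Plancherel's theorem gives $|z^rI(z)^2|\le(2\pi)^r$ on the imaginary axis. The function $z^rI(z)^2$ grows at most polynomially, so by the Phragmén–Lindelöf principle the same bound holds in the half-plane.

Thus, for $z>0$, the operator with kernel $e^{-z\Delta}$ has norm at most $(2\pi/z)^{r/2}$. The identity
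$$(t+\Delta)^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty z^{\beta-1}e^{-zt}e^{-z\Delta}\,dz$$
now yields $\|T_t\|\le(2\pi)^{r/2}\Gamma(\eta)/\Gamma(r/2+\eta)$. Stirling's formula finishes the proof. $\square$

Give $\Omega$ the measure $d\mu=dy\,dt/t$, where $t=w-\varphi(y)$, and let
$$U_B=\{A\in\Omega:\ B/2\prec A\prec3B/2\}.$$
These bounded open sets are shrunken Macbeath regions, a standard means of constructing nets in convex sets [1, 3]. By (5), $t_B/2\le t_A\le3t_B/2$ and $F_B\le2^kF_A$ for $A\in U_B$.

We use two published inequalities. Let $Q\subset\mathbb R^r$ be a convex body, and write $|\cdot|$ for volume and $^\circ$ for the polar set. Rogers and Shephard [17] proved that $|Q-Q|\le4^r|Q|$. The theorem of Bourgain and Milman [5] gives $|Q-Q|\,|(Q-Q)^\circ|\ge K^{-r}/r!$.

**Lemma 3.3.** *For every $B\in\Omega$, we have $\mu(U_B)\|F_B\|^2\ge K^{-k}/r!$.*

**Proof.** Write $B=(y,w)$, $t=t_B$ and $Q=\{x\in O^*:\Delta(x,y)\le t\}$. The set $Q$ is convex and closed, and it is bounded because $O$ is open. It contains a point $x_0$ with $\Delta(x_0,y)=0$.

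Let $z\in(t/2)(Q-Q)^\circ$. If $\Delta(x,y)>t$, then $x_0+t(x-x_0)/\Delta(x,y)\in Q$ by convexity. Hence
$$|z'(x-x_0)|\le\tfrac12\max\{t,\Delta(x,y)\}\qquad(x\in O^*).$$
For $|h|\le t/2$, let $W\in\mathcal L$ be the displacement with coordinates $(z,\,x_0'z+h)$. Then
$$f_{B\pm W}(x)=t+\Delta(x,y)\pm h\mp z'(x-x_0)\ge0\qquad(x\in O^*).$$
So $B\pm W\in\overline\Omega$. It follows that $-B\preceq W\preceq B$ and $B+W/3\in U_B$.

In particular, $(Q-Q)^\circ$ is bounded, so $Q$ has non-empty interior. Moreover,
$$\mu(U_B)\ge K^{-k}t^r\,|(Q-Q)^\circ|.$$
Since $f_B\le2t$ on $Q$, we also have $\|F_B\|^2\ge K^{-k}t^{-r}|Q|$. Multiply these two bounds and apply the quoted inequalities. $\square$

**Proof of Theorem 3.1.** Let $\mathcal N_0\subset\Omega$ be maximal subject to the sets $U_B$, $B\in\mathcal N_0$, being disjoint. It is countable. For each $A\in\Omega$, the set $U_A$ meets some $U_B$ with $B\in\mathcal N_0$, and then $B/3\preceq A\preceq3B$. Thus (i) holds however the points of $\mathcal N_0$ are rescaled.

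*Step 1: a Bessel inequality.* For $j\in\mathbb Z$, let $\mathcal B_j=\{B\in\mathcal N_0:e^j\le t_B<e^{j+1}\}$. Take finitely supported non-negative numbers $(a_B)_{B\in\mathcal B_j}$ with $\sum a_B^2=1$. The function $h=\sum a_B\,\mu(U_B)^{-1/2}1_{U_B}$ has norm one in $L^2(\mu)$, and
$$\sum_Ba_B\,\mu(U_B)^{1/2}F_B\le2^k\int F_A\,h(A)\,d\mu(A)=2^k\int_{e^j/2}^{3e^{j+1}/2}T_t[h(\cdot,t)]\,\frac{dt}t.$$
By Lemma 3.2 and the Minkowski and Cauchy–Schwarz inequalities, the right side has norm at most $K^k/\sqrt{r!}$. In particular, $\|F_B\|<\infty$. Put $e_B=F_B/\|F_B\|$. The factorials in this bound and in Lemma 3.3 cancel, and we obtain
$$\Big\|\sum_{B\in\mathcal B_j}a_Be_B\Big\|\le K^k. \tag{6}$$

*Step 2: a bounded matrix.* For $A,B\in\mathcal N_0$, define
$$H(A,B)=\langle e_A,e_B\rangle\,\min\{t_A/t_B,\ t_B/t_A\}^{\eta}.$$
The entries are positive. By (6), the block of $H$ indexed by $\mathcal B_i\times\mathcal B_j$ has norm at most $K^ke^{-\eta|i-j|}$. Summing over $i-j$ shows that $\|H\|\le K^k$ on $\ell^2(\mathcal N_0)$.

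Write $M=M(A/B)$. By (5),
$$F_A\ge(t_A/t_B)^\eta M^{-\beta}F_B,\qquad \min\{t_A/t_B,\ t_B/t_A\}\ge(t_A/t_B)M^{-2}.$$
With $\omega_B=\|F_B\|\,t_B^{-2\eta}$, it follows that
$$H(A,B)\ge\frac{\omega_B}{\omega_A}\,M(A/B)^{-\alpha}. \tag{7}$$

*Step 3: rescaling.* We use the series that proves the converse of Schur's test; compare Gagliardo [7]. Take a strictly positive $\zeta^0\in\ell^2(\mathcal N_0)$ and let
$$\zeta=\sum_{l\ge0}(2\|H\|)^{-l}H^l\zeta^0.$$
Then $\zeta$ is finite and strictly positive, and $H\zeta\le2\|H\|\zeta$ coordinatewise. By (7),
$$\sum_{B\in\mathcal N_0}\frac{\omega_B\zeta_B}{\omega_A\zeta_A}\,M(A/B)^{-\alpha}\le K^k\qquad(A\in\mathcal N_0).$$
This is (4) for $\mathcal N=\{(\omega_B\zeta_B)^{1/\alpha}B:\ B\in\mathcal N_0\}$. $\square$

Since $\alpha\ge k/8$, each single term of (4) gives
$$M(A/B)\ge1/K\qquad(A,B\in\mathcal N). \tag{8}$$

## 4. Uniform accuracy

In this section $\nu\ge k-1$, so that $k\le n$. Put
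$$\Lambda=\frac n{\nu-k+2},\qquad \theta=1-\frac{2\alpha}\nu=\frac{\nu-k+3/2}{\nu}\in(0,1).$$

For each $B\in\mathcal N$, fix a set $\mathcal V_B\subset\{v:v'Bv=1\}$ of at most $5^k$ vectors such that
$$\max_{v\in\mathcal V_B}v'Av\ge\tfrac12M(A/B)\qquad(A\in\mathcal C). \tag{9}$$
Such a set exists. The functionals $A\mapsto v'Av$ lie in the dual unit ball of the $k$-dimensional space $(\mathcal L,\|\cdot\|_B)$. A maximal $1/2$-separated family of them has at most $5^k$ members, by comparison of volumes, and it satisfies (9).

For $A,B\in\mathcal N$, define
$$\hat M(B)=\max_{v\in\mathcal V_B}s^2(Yv),\qquad \Psi(A)=\hat M(A)\,\sup_{B\in\mathcal N}\frac{M(A/B)^\theta}{\hat M(B)}.$$
The statistic $\hat M(B)$ estimates $M(\Sigma/B)$. It is positive almost surely, and $\Psi\ge1$. Let $\hat A$ be the first element of a fixed enumeration of $\mathcal N$ with $\Psi(\hat A)\le2\inf\Psi$. The first-stage estimator is
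$$\hat\Sigma=\hat M(\hat A)\,\hat A. \tag{10}$$
It does not involve $b$. Selecting from a net under a summability condition is in the spirit of Le Cam and Birgé; see [4].

**Theorem 4.1.** *Assume (A), (B) and $\nu\ge k-1$. For every $u\ge0$, with probability at least $1-2e^{-u}$,*
$$e^{-R}\Sigma\preceq\hat\Sigma\preceq e^R\Sigma,\qquad\text{where }R=K\Lambda(1+\log b+u).$$

**Proof.** Rescaling $Y$ leaves $\hat A$ unchanged and multiplies $\hat\Sigma$ and $\Sigma$ by the same factor. By Theorem 3.1(i), we may therefore assume that $A_0\preceq\Sigma\preceq9A_0$ for some $A_0\in\mathcal N$.

Lemma 2.2 applies to $\mathcal Ev/(v'\Sigma v)^{1/2}$ for each $v\neq 0$. Since $\mathcal V_{A_0}$ has at most $5^n$ elements, its first bound shows that, with probability at least $1-e^{-u}$,
$$\hat M(A_0)\le9e^u. \tag{11}$$

By (9), each $\mathcal V_B$ contains a non-random $v$ with $v'\Sigma v\ge M(A_0/B)/2$. Note that $(1-\theta)\nu/2=\alpha$. For $\lambda\ge1$, the second bound of Lemma 2.2 thus gives
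$$P\{\hat M(B)\le M(A_0/B)^\theta/\lambda\}\le K^nb^\nu\lambda^{-\nu/2}M(A_0/B)^{-\alpha}.$$
Sum over $B$ using (4), and take $\log\lambda=2\log b+K(n+u)/\nu$ with $K$ large enough. With probability at least $1-e^{-u}$,
$$\hat M(B)\ge M(A_0/B)^\theta/\lambda\qquad\text{for all }B\in\mathcal N. \tag{12}$$

Suppose that (11) and (12) hold. Then $\Psi(A_0)\le9e^u\lambda$. Taking $B=A_0$ in the definition of $\Psi(\hat A)$, we get
$$\hat M(\hat A)\,M(\hat A/A_0)^\theta\le\Psi(\hat A)\hat M(A_0)\le162\,e^{2u}\lambda. \tag{13}$$
Combining this with (12) for $B=\hat A$ gives
$$\{M(A_0/\hat A)\,M(\hat A/A_0)\}^\theta\le162\,e^{2u}\lambda^2 .$$
By (8), each of $M(A_0/\hat A)$ and $M(\hat A/A_0)$ is at most $K(162e^{2u}\lambda^2)^{1/\theta}$. By (8), (12) and (13), we also have $(K\lambda)^{-1}\le\hat M(\hat A)\le Ke^{2u}\lambda$.

The two Loewner inequalities therefore hold with exponent $K(1+u+\log\lambda)/\theta$. Since $1/\theta\le2\nu/(\nu-k+2)$, this is at most $K\Lambda(1+\log b+u)$. $\square$

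We shall also apply (10) to subsamples. If the design of a subsample has rank below $m$, we enlarge its column space to dimension $m$; the proofs are unaffected.

We now specify the matrices $\hat\Sigma_i$ in (2). Let $\ell=\nu-k+2$.

* If $\ell=1$, take $\hat\Sigma_i=\hat\Sigma$ for all $i$.
* If $\ell\ge2$, divide the subjects into $J=\lceil n/\lfloor\ell/2\rfloor\rceil\le4\Lambda$ fixed groups of size at most $\ell/2$. Let $\hat\Sigma_i$ be (10) computed without the group containing $i$.

The second case is the familiar cross-fitting device.

**Theorem 4.2.** *For all $\delta>0$, $b\ge1$ and $\Lambda_0\ge1$, there is a finite $T=T(\delta,b,\Lambda_0)$ with the following property. In every model (1) satisfying (A), (B), $\nu\ge k-1$ and $\Lambda\le\Lambda_0$, the estimator just defined obeys*
$$P\{|c'(\hat\Theta-\Theta)d|>T\sigma(c,d)\}\le\delta\qquad\text{for all }\Theta\text{ and all }c,d\ne0 .$$

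**Proof.** Fix $u$, and let $R$ be as in Theorem 4.1 with $2\Lambda_0$ in place of $\Lambda$.

Suppose first that $\ell\ge2$. Removing one group leaves $\nu-k+2\ge\ell/2\ge1$ and at most doubles $\Lambda$. So each of the $J$ first-stage estimates satisfies the bounds of Theorem 4.1 with probability at least $1-2e^{-u}$.

Condition on the subjects outside one group. When the bounds hold for its estimate, the contribution of that group to (3) has mean zero and, by Lemma 2.1, variance at most $e^{2R}\sigma^2(c,d)$. Chebyshev's inequality at level $T\sigma(c,d)/J$ bounds the probability in the theorem by
$$2Je^{-u}+J^3e^{2R}/T^2 .$$

Now suppose that $\ell=1$, so that $k\le n\le\Lambda_0$. With probability at least $1-2e^{-u}$, the point $\hat A$ lies in the non-random set
$$\mathcal S=\{A\in\mathcal N:\ M(A/\Sigma)M(\Sigma/A)\le e^{2R}\}.$$
Let $A_0$ correspond to $\Sigma$ as in Theorem 3.1(i). By (8), every $A\in\mathcal S$ has $M(A_0/A)\le Ke^{2R}$. By (4), $\mathcal S$ has at most $(Ke^R)^k$ elements.

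We have $G(\hat\Sigma)=G(\hat A)$. Applying Lemma 2.1 and Chebyshev's inequality to each $A\in\mathcal S$ bounds the probability by
$$2e^{-u}+(Ke^R)^{\Lambda_0}e^{2R}/T^2 .$$
In both cases, choose first $u$ and then $T$. $\square$

## 5. Asymptotic normality

When $k/n$ is small, one linear refinement of (10) removes the constant factor. Assume in addition that
$$\mathrm E(v'\varepsilon_i)^4\le\kappa\,(v'\Sigma v)^2\qquad\text{for all }i\text{ and }v. \tag{14}$$

We use the theorem of Kiefer and Wolfowitz [10]. For any $k$-dimensional space of continuous functions on a compact set, there is a probability measure $\pi$ such that $\max f^2\le k\int f^2d\pi$ for all $f$ in the space. Its use for uniform control of a least-squares fit is known; see, for example, [11]. For each $B\in\mathcal N$ it provides a measure $\pi_B$ on $\{v:v'Bv=1\}$ with
$$\|A\|_B^2\le k\int(v'Av)^2\,d\pi_B(v)\qquad(A\in\mathcal L). \tag{15}$$

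Split the subjects into three groups of nearly equal size, indexed modulo 3. For group $j$, compute $\hat A$ from group $j+1$ and the unbiased residual covariance matrix $S$ from group $j+2$. Let
$$\tilde\Sigma_j=\operatorname*{argmin}_{A\in\mathcal L}\int\{v'(S-A)v\}^2\,d\pi_{\hat A}(v),$$
replaced by $\hat A$ if it is not positive definite. Let $\tilde\Theta$ be the estimator (2) that uses $\tilde\Sigma_j$ for the subjects in group $j$.

**Theorem 5.1.** *Consider a sequence of models (1) satisfying (A), (B) and (14) with fixed $b$ and $\kappa$. Suppose that*
$$k/n\to0,\qquad \max_i x_i'(X'X)^{-1}x_i\to0 ,$$
*while $p$, $q$, $Z$, $\mathcal L$ and $\Sigma$ vary arbitrarily. Then, for any sequences $c,d\ne0$,*
$$\|\tilde\Sigma_j-\Sigma\|_\Sigma=O_P\big(\sqrt{k/n}\big),\qquad \frac{c'(\tilde\Theta-\hat\Theta_0)d}{\sigma(c,d)}=O_P\big(\sqrt{k/n}\big). \tag{16}$$
*If $C$ and $D$ have full row ranks $s_1$ and $s_2$, which do not depend on $n$, then*
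$$\{C(X'X)^{-1}C'\}^{-1/2}\;C(\tilde\Theta-\Theta)D'\;\{D(Z'\tilde\Sigma_1^{-1}Z)^{-1}D'\}^{-1/2}$$
*converges in distribution to an $s_1\times s_2$ matrix of independent standard normal variables.*

**Proof.** The leverages sum to $m$, so $m/n\to0$. For large $n$, each group has at least $n/4$ residual degrees of freedom, and Theorem 4.1 gives $\rho=M(\Sigma/\hat A)M(\hat A/\Sigma)=O_P(1)$.

The variance formula for a quadratic form in independent variables gives
$$\mathrm E\{v'(S-\Sigma)v\}^2\le4(\kappa+2)(v'\Sigma v)^2/n.$$
Before any replacement, $\tilde\Sigma_j-\Sigma$ is the orthogonal projection of $S-\Sigma$ onto $\mathcal L$ in $L^2(\pi_{\hat A})$. Also, $\|\cdot\|_\Sigma\le M(\hat A/\Sigma)\|\cdot\|_{\hat A}$. Since $S$ is independent of $\hat A$, (15) yields
$$\mathrm E\big(\|\tilde\Sigma_j-\Sigma\|_\Sigma^2\mid\hat A\big)\le4(\kappa+2)\rho^2k/n .$$
This proves the first part of (16), and shows that the replacement occurs with probability tending to zero.

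Given the other groups, the contribution of group $j$ to $c'(\tilde\Theta-\hat\Theta_0)d$ has mean zero and variance at most $|g(\tilde\Sigma_j)-g(\Sigma)|_\Sigma^2\sum_ia_i^2$. Lemma 2.1 gives the second part of (16).

Put $V=D(Z'\Sigma^{-1}Z)^{-1}D'$. Then
$$\{C(X'X)^{-1}C'\}^{-1/2}C(\hat\Theta_0-\Theta)D'V^{-1/2}=\sum_ih_i\xi_i'.$$
Here the $h_i$ are non-random, with $\sum h_ih_i'=I$ and $|h_i|^2\le x_i'(X'X)^{-1}x_i$. The $\xi_i$ are independent, with mean zero, identity covariance and directional fourth moments at most $\kappa$. Lyapunov's theorem and the Cramér–Wold device give the normal limit. By (16), we may replace $\hat\Theta_0$ by $\tilde\Theta$.

Finally, let $\tilde V$ be $V$ with $\tilde\Sigma_1$ in place of $\Sigma$. By (16), $\|\tilde V-V\|_V\to0$ in probability. Hence the singular values of $V^{1/2}\tilde V^{-1/2}$ tend to one, while its eigenvalues are positive. The only orthogonal matrix with non-negative eigenvalues is the identity. By compactness, $V^{1/2}\tilde V^{-1/2}\to I$ in probability, and Slutsky's theorem applies. $\square$

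## 6. Sharpness

The lower bounds hold for normal errors and for every design $X$. We take $q=1$ and $Z=(1,0,\dots,0)'$, so that $\Theta\in\mathbb R^m$. An invertible transformation of the columns of $Y$ turns $Z$ into any other non-zero vector, such as the constant profile. Part (ii) below is the minimax form of Rao's covariance-adjustment calculation [15].

**Theorem 6.1.** *Let $k\ge3$, and fix $X$ and $c\ne0$. There is a $k$-dimensional space $\mathcal L$, with $p\le k$, such that for normal errors, every estimator $\hat\gamma$ and every $T>0$, the quantity*
$$\sup_{\Theta,\ \Sigma\in\mathcal C}P\{|\hat\gamma-c'\Theta|>T\sigma(c,1)\}$$
*is at least*

*(i) $1/2$, if $\nu\le k-2$;*

*(ii) $P\{\xi^2(1+\chi^2_{k-2}/\chi^2_{\nu-k+3})>T^2\}$, if $\nu\ge k-1$, where $\xi$ is standard normal and the three variables are independent.*

**Proof.** Normalize $c'(X'X)^{-1}c=1$. Write $Y=(y,W)$, where $y$ is the first column. In both parts $W$ will have independent standard normal entries. Then $w_0=W'X(X'X)^{-1}c$ is a standard normal vector independent of $(I-P_X)W$.

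(i) Let $\mathcal L$ consist of the matrices
$$\begin{pmatrix}a&u'\\u&aI_{k-1}\end{pmatrix}.$$
Take $a=1$ and $|u|^2=1-\tau^2$, with $0<\tau<1$. Given $W$, the vector $y$ is normal with mean $X\Theta+Wu$ and covariance $\tau^2I$. Also, $\sigma(c,1)=\tau$.

The matrix $(I-P_X)W$ has $k-1$ columns and rank at most $k-2$. Choose a unit vector $z$ in its kernel, as a measurable function of that matrix. Then $Wz=Xh$ for some $h$, and $c'h=w_0'z$ is standard normal. Given $W$, the involution
$$(\Theta,u)\mapsto\big(\Theta+2(z'u)h,\ u-2(z'u)z\big)$$
preserves the law of $y$. It also preserves the product of Lebesgue measure and the uniform measure on the sphere $|u|^2=1-\tau^2$.

The involution changes $c'\Theta$ by $2(z'u)c'h$. If $|z'u|\,|c'h|>T\tau$, every estimate is more than $T\tau$ away from at least one of the two values.

Give $u$ the uniform prior, and give $\Theta$ the uniform prior on a ball whose radius tends to infinity. For each $W$, the total variation distance between this prior and its image tends to zero. The supremum in the theorem is therefore at least $\frac12P(|z'u|\,|c'h|>T\tau)$. This tends to $1/2$ as $\tau\to0$.

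(ii) Let $\mathcal L$ consist of the matrices
$$\begin{pmatrix}a_1&u'\\u&a_2I_{k-2}\end{pmatrix}.$$
Take $a_1=1+|u|^2$ and $a_2=1$, with $u$ arbitrary. Given $W$, the vector $y$ is normal with mean $X\Theta+Wu$ and covariance $I$. Also, $\sigma(c,1)=1$.

Give $(\Theta,u)$ a centred spherical normal prior whose variance tends to infinity. The posterior law of $c'\Theta$ is normal, and its variance tends to
$$1+w_0'\{W'(I-P_X)W\}^{-1}w_0 .$$
By the distribution of Hotelling's statistic, this has the law of $1+\chi^2_{k-2}/\chi^2_{\nu-k+3}$. An interval of length $2T$ has largest posterior probability when it is centred at the posterior mean, and the bound follows. $\square$

To combine the upper and lower bounds, fix $b\ge1$ and define
$$\mathcal R(T;X,k)=\sup_{p,q,Z,\mathcal L}\ \inf_{\hat\Theta}\ \sup\ P\{|c'(\hat\Theta-\Theta)d|>T\sigma(c,d)\}.$$
The outer supremum is over spaces $\mathcal L$ of dimension $k$. The inner one is over $c$, $d$, $\Theta$ and all error laws satisfying (A) and (B).

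**Corollary 6.2.** *Let $\mathcal D$ be any family of pairs $(X,k)$, with $k\ge2$, on which $n/(n-m)$ is bounded. Then*
$$\lim_{T\to\infty}\ \sup_{\mathcal D}\mathcal R(T;X,k)=0\quad\text{if and only if}\quad\sup_{\mathcal D}\frac{k-2}{n-m}<1 .$$
*For a single pair $(X,k)$, the condition is $n-m\ge k-1$.*

**Proof.** If the supremum is below one, then $\Lambda=(n/\nu)/\{1-(k-2)/\nu\}$ is bounded and Theorem 4.2 applies.

Otherwise there are two cases. If some pair has $\nu\le k-2$, use Theorem 6.1(i). If not, $(k-2)/\nu$ tends to one from below along a sequence of pairs. Then $k\to\infty$ and $\chi^2_{k-2}/\chi^2_{\nu-k+3}\to\infty$ in probability, so Theorem 6.1(ii) applies. $\square$

*Remark 6.3.* The condition $k/n\to0$ in Theorem 5.1 cannot be weakened, whatever the estimator. If $n\to\infty$ and $k/n$ stays away from zero, Theorem 6.1 gives $\liminf\mathcal R(1;X,k)>P(|\xi|>1)$.

*Remark 6.4.* The thresholds are worst-case over spaces of dimension $k$, and particular spaces may need fewer subjects. We do not claim that the dependence of $R$ and $T$ on $\Lambda$ is optimal, or that (10) can be computed efficiently.

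*Remark 6.5.* The classical quadratic estimator does not have dimension-free risk, even for $k=2$. Let $p=2N+2$, and let $\mathcal L$ be spanned by $I$ and
$$F=\operatorname{diag}(1,\,-1,\,N^{-1/2}I_N,\,-N^{-1/2}I_N).$$
Given independent fair signs $\epsilon_i$, let $\varepsilon_i$ be centred normal with covariance $\operatorname{diag}(1,1,(1+\epsilon_i/2)I_N,(1-\epsilon_i/2)I_N)$. Then $\Sigma=I$, and (B) and (14) hold with absolute constants.

Rao's minimum norm quadratic unbiased estimator [16], computed at the true $\Sigma$, estimates the coefficient of $F$ by $\operatorname{tr}\{FY'(I-P_X)Y\}/(4\nu)$. Its conditional mean given the signs is $\sqrt N\sum_i(I-P_X)_{ii}\epsilon_i/(4\nu)$. Its variance is therefore at least $N/(16n)$, which diverges when $p/n\to\infty$.

We close with the design of Potthoff and Roy that is also treated in [8].

*Example 6.6.* Suppose that $n$ animals form $m$ treatment groups of equal size and are measured at $p$ common times. The mean curves are polynomials of degree $q-1$. Let
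$$\Sigma=Z\Gamma Z'+\Sigma_0,$$
where $\Gamma$ is the unknown covariance of the random coefficients and $\Sigma_0$ is the covariance of a stationary moving average of order $h$. Then $k\le q(q+1)/2+h+1$.

For two groups, quadratic curves and $h=4$, we have $k\le11$. Under (A) and (B), Theorem 4.2 applies with twelve animals, and its constant is the same for every $p$ and every $\Sigma$ of this form. The unstructured two-stage estimator is not defined unless $n\ge p+2$.

Now let $m$ and $q$ be fixed, and assume (14) as well. If $h=o(n)$, Theorem 5.1 applies. Under a hypothesis $C\Theta D'=0$, such as parallelism of the curves, the sum of squares of the studentized entries of $C\tilde\Theta D'$ converges in distribution to $\chi^2_{s_1s_2}$, however fast $p$ grows.

## References

[1] Abdelkader, A. and Mount, D.M. (2026). Convex approximation and the Hilbert geometry. arXiv:2607.28885.

[2] Anderson, T.W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. *Ann. Statist.* **1**.

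[3] Arya, S., da Fonseca, G.D. and Mount, D.M. (2017). On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.* **58**.

[4] Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**.

[5] Bourgain, J. and Milman, V.D. (1987). New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.* **88**.

[6] Ekvall, K.O. and Bottai, M. (2025). Uniform inference in linear mixed models. arXiv:2507.19633.

[7] Gagliardo, E. (1965). On integral transformations with positive kernel. *Proc. Amer. Math. Soc.* **16**.

[8] Hu, J. and Yan, G. (2008). Asymptotic normality and consistency of a two-stage generalized least squares estimator in the growth curve model. *Bernoulli* **14**. arXiv:0810.3995.

[9] Jiang, J. (1996). REML estimation: asymptotic behavior and related topics. *Ann. Statist.* **24**.

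[10] Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12**.

[11] Lattimore, T., Szepesvári, C. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *Proc. ICML*.

[12] Lopuhaä, H.P. (2024). Asymptotics of estimators for structured covariance matrices. arXiv:2407.01974.

[13] Ostrovskii, D. and Rudi, A. (2019). Affine invariant covariance estimation for heavy-tailed distributions. arXiv:1902.03086.

[14] Potthoff, R.F. and Roy, S.N. (1964). A generalized multivariate analysis of variance model useful especially for growth curve problems. *Biometrika* **51**.

[15] Rao, C.R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. *Proc. Fifth Berkeley Symp.* **1**.

[16] Rao, C.R. (1971). Estimation of variance and covariance components: MINQUE theory. *J. Multivariate Anal.* **1**.

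[17] Rogers, C.A. and Shephard, G.C. (1957). The difference body of a convex body. *Arch. Math.* **8**.

[18] Rousseeuw, P. and Yohai, V. (1984). Robust regression by means of S-estimators. *Lecture Notes in Statist.* **26**. Springer.

[19] Tholozan, N. (2017). Volume entropy of Hilbert metrics and length spectrum of Hitchin representations into $\mathrm{PSL}(3,\mathbb R)$. *Duke Math. J.* **166**.

[20] Vernicos, C. and Walsh, C. (2018). Flag-approximability of convex bodies and volume growth of Hilbert geometries. arXiv:1809.09471.

[21] Žežula, I. (1997). Asymptotic properties of the growth curve model with covariance components. *Appl. Math.* **42**.

[22] Zwiernik, P., Uhler, C. and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. *J. R. Stat. Soc. Ser. B* **79**. arXiv:1408.5604.
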